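# Larger Batches Can Slow Down Averaged Bregman–Kaczmarz: A Dichotomy and a Sharp Comparison Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known error bounds for the averaged Bregman–Kaczmarz method improve with the batch size. We ask whether the error itself does. With common step sizes, it does so on every system if and only if the objective is quadratic. For every non-quadratic objective $\sum_j\varphi(x_j)$, the dependence on the batch size is arbitrary: any prescribed profile occurs, up to scale and to any accuracy, over an arbitrarily long range of iterations. For the sparse objective we give a $3\times5$ system that the single-row method solves exactly in a bounded expected number of steps. On the same system every larger batch converges at an arbitrarily poor linear rate, for all step sizes up to the standard one. Finally, linear convergence for one batch size implies an $O(1/k)$ bound for every other, and this order is sharp.

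## 1 Introduction

Row-action methods solve a large linear inverse problem by reading a few equations at a time. The Bregman–Kaczmarz method [3, 4] does so while selecting the solution that minimises a strongly convex objective. On parallel hardware, one averages the updates from a batch of $\tau$ rows.

Tondji, Mahamat and Tondji [1] combine this averaging with an adaptive step size, in a method called AABK. They prove an error bound that improves monotonically in $\tau$, with a gain in the linear rate limited by the stable rank of the matrix. That result compares upper bounds. We compare the errors of two batch sizes on the same system.

**1.1. Problem statement.** Let $\mathbf A\in\mathbb R^{m\times n}$ have nonzero rows $a_i^\top$, let $\mathbf Ax=b$ be consistent, and let $f:\mathbb R^n\to\mathbb R$ be $1$-strongly convex. We seek
$$\hat x=\operatorname*{argmin}f(x)\quad\text{subject to}\quad \mathbf Ax=b.$$
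As in [1, 2], each query of $b_i$ carries fresh, independent, centred noise of variance $\sigma_i^2$. The data are *exact* if all $\sigma_i=0$.

Let $D_k^\tau$ be the Bregman distance to $\hat x$ after $k$ iterations with batch size $\tau$. *Is $\mathbb ED_k^\tau$ nonincreasing in $\tau$? If not, how much can a larger batch lose?*

**Remark 1.1 (Scope).** Our negative results are worst-case constructions with unoptimised constants. They concern exact data and small noise, and they do not contradict the upper bounds of [1].

**1.2. Related work.**

*Bounds for averaging.* Euclidean averaging was analysed in [5, 6]. The closest results are those of Tondji and Lorenz [7] for sparse Kaczmarz and of [1] for fresh noise. Mini-batch bounds for mirror descent appear in [8]. These bounds do not order the actual errors.

*Actual errors.* For least squares, second moments obey a closed recursion, so the effect of the batch size can be analysed precisely [9, 11]. Qian and Klabjan [10] prove monotonicity of the gradient variance in linear regression. The easy implication in Theorem 2.1 uses this standard recursion. For nonconvex diagonal networks, the batch size can change the limit [12]. Here the problem is convex and the solution is the same for all batch sizes.

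*Borrowed ideas.* Theorem 2.2 is in the spirit of the prescribed GMRES convergence curves of [13]. Its density lemma adapts the universal approximation argument of [14]. Theorem 2.4 uses the dual coordinate-descent view of sparse Kaczmarz [15] and a standard distance estimate, as in [16].

**Contribution.** To our knowledge, the following results are new.

1. Monotonicity of the actual error characterises quadratic objectives (Theorem 2.1).
2. For all other objectives $\sum_j\varphi(x_j)$, every dependence on the batch size occurs (Theorem 2.2).
3. A single row can outperform every larger batch, including the full batch, by an unbounded factor in iteration count (Theorem 2.3).
4. Any two batch sizes obey a comparison bound of sharp order that needs no error-bound assumption (Theorem 2.4).

## 2 Results

**2.1. The algorithm.** We use the method of [1] with uniform weights. Start from $z_0\in\mathcal R(\mathbf A^\top)$ and put $x_k=\nabla f^*(z_k)$. At each iteration, draw $i_1,\dots,i_\tau$ independently with probabilities $p_i=\|a_i\|^2/\|\mathbf A\|_F^2$, query values $\tilde b_j$ of $b_{i_j}$, and set
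$$z_{k+1}=z_k-\frac{\eta_k}{\tau}\sum_{j=1}^{\tau}\frac{\langle a_{i_j},x_k\rangle-\tilde b_j}{\|a_{i_j}\|^2}\,a_{i_j}.\tag{1}$$
For $\tau=\infty$ the average is replaced by its expectation, which gives the linearized Bregman method.

Define the stable rank and the *standard step* by
$$r=\frac{\|\mathbf A\|_F^2}{\|\mathbf A\|_2^2},\qquad \bar\eta_\tau=\frac{\tau r}{r+\tau-1}\in[1,r],\qquad\bar\eta_\infty=r.$$
In the notation of [1], $\bar\eta_\tau=1/(2\sigma_{\max}(\mathbf T))$, and the AABK rule is
$$\eta_k=\frac{\gamma\beta_k}{1+\gamma\beta_k/\bar\eta_\tau},\qquad\beta_{k+1}=\beta_k\Big(1-\frac{\gamma\eta_k}2\Big),\qquad\beta_0=\frac{\tau\|\mathbf A\|_F^2D_0}{\sum_i\sigma_i^2}.\tag{2}$$
We allow any $\gamma\in(0,2/r]$, a range containing every valid error-bound constant. The rule never exceeds $\bar\eta_\tau$, and its noise-free limit is $\eta_k=\bar\eta_\tau$.

**2.2. Main theorems: monotone or arbitrary.**

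**Theorem 2.1 (Monotonicity characterises quadratics).** For a $1$-strongly convex $f:\mathbb R^n\to\mathbb R$, the following are equivalent.

- (a) $f$ is a quadratic polynomial.
- (b) For every system, noise law, starting point and deterministic step sequence common to all $\tau$, both $\mathbb ED_k^\tau$ and $\mathbb E\|x_k^\tau-\hat x\|^2$ are nonincreasing in $\tau$ for every $k$.
- (c) $\mathbb ED_2^{\tau=2}\le\mathbb ED_2^{\tau=1}$ for every system, noise law, starting point and common steps $\eta_0,\eta_1\in(0,1]$.

**Theorem 2.2 (Every profile occurs).** Let $f(x)=\sum_j\varphi(x_j)$, where $\varphi:\mathbb R\to\mathbb R$ is $1$-strongly convex and not quadratic. Fix $e_1,\dots,e_M\ge0$, $r>1$, $R>1$ and $\delta>0$. Let the batch sizes use either a common constant step $\eta\in(0,1]$ or their standard steps $\bar\eta_\tau$.

There exist a system of stable rank $r$, an integer $K\ge1$ and a scale $\Lambda>0$ such that, with exact data and $z_0=0$,
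$$\mathbb E\left|\frac{D_k^\tau}{\Lambda}-e_\tau\right|\le\delta\qquad(1\le\tau\le M,\quad K\le k\le RK).$$
On the same system, this also holds for $\|x_k^\tau-\hat x\|^2$ with another scale.

**Interpretation of Theorem 2.2.** Choose any set of batch sizes up to $M$. Put $e_\tau=0$ on this set and $e_\tau=1$ elsewhere, and take $\delta<1/2$. The chosen sizes reach $\mathbb ED_k^\tau\le\Lambda/2$ within $K$ iterations. The others need more than $RK$, since the expected distance is nonincreasing in $k$ (Lemma 3.1). Thus the stable rank limits neither the actual gain nor the actual loss, however close $\varphi$ is to a quadratic.

**2.3. One row against every larger batch.** Let $f(x)=\|x\|_1+\frac12\|x\|^2$ and
$$\mathbf A=\begin{pmatrix}1&1&2&4&0\\-1&-1&3&-1&\kappa\\ \epsilon&-\epsilon&0&0&-\kappa\end{pmatrix},\qquad b=\begin{pmatrix}22\\0\\0\end{pmatrix}.\tag{3}$$

**Theorem 2.3 (Unbounded slowdown).** Let $\kappa\ge10^6$ and $0<\epsilon\le1$, with exact data and $z_0=0$. Then $\hat x=\frac1{11}(4,4,19,49,0)^\top$, and the following hold.

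1. With $\tau=1$ and $\eta_k=1$, the method reaches $\hat x$ at the second draw of row 1. Moreover, $\mathbb ED_k^1\le2D_0e^{-5k/\kappa^2}$.
2. Let $2\le\tau\le\infty$. Choose any steps $\eta_k\in[0,\bar\eta_\tau]$, possibly depending on earlier batches. With probability at least $1-10^5/\kappa$,
$$\|x_k^\tau-\hat x\|^2\ge\frac{\epsilon^2}{2\kappa^2}\Big(1-\frac{3\epsilon^2}{\kappa^2}\Big)^{2k}\qquad\text{for all }k\ge0.$$

For fixed $\kappa$, the first rate is independent of $\epsilon$, while the second tends to one as $\epsilon\to0$. The comparison is per iteration, so perfect parallelism does not remove the loss.

**2.4. The largest possible loss.**

**Theorem 2.4 (Comparison of batch sizes).** Let $f$ be $1$-strongly convex and the data exact. Consider two runs from the same point, with batch sizes $\tau,\tau'$ and constant steps $0<\eta\le\bar\eta_\tau$, $0<\eta'\le\bar\eta_{\tau'}$. Put $B=1+1/(\tau'\min_ip_i)$. For $j\ge0$ and $k\ge1$,
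$$\mathbb ED_k^{\tau'}\le\mathbb ED_j^\tau+\Big(\frac{j\eta}{\eta'}+B\Big)\frac{D_0}k.\tag{4}$$
If $\mathbb ED_{lN}^\tau\le4^{-l}D_0$ for some integer $N\ge1$ and all $l\ge0$, then
$$\mathbb ED_k^{\tau'}\le\Big(\frac{4N\eta}{\eta'}+B\Big)\frac{D_0}k.\tag{5}$$
The worst-case order $1/k$ in (5) is sharp for the sparse objective, with $\tau=1$, any $\tau'\ge2$ and standard steps.

**Corollary 2.5 (Fresh noise).** On the systems of Theorems 2.2 and 2.3, let $\sigma_i=\sigma\|a_i\|$ and use the rule (2). For fixed finite $\tau$ and $k$, both error measures converge in $L^1$, as $\sigma\to0$, to those of the exact-data run with step $\bar\eta_\tau$. In particular, Theorem 2.2 holds for AABK at all sufficiently small positive noise levels.

For this noise profile the noise-aware weights of [1] are uniform, so the corollary covers both of its weighting schemes.

## 3 Basic notions

The map $\nabla f^*$ is $1$-Lipschitz. For the sparse objective it is the soft shrinkage $S_1$, where $S_\lambda(t)=\operatorname{sign}(t)(|t|-\lambda)_+$ acts componentwise.

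The Bregman distance from $\nabla f^*(z)$ to $\hat x$ is
$$D(z)=f^*(z)-\langle z,\hat x\rangle+f(\hat x).$$
It is convex in $z$, with gradient $\nabla f^*(z)-\hat x$. If $\hat z\in\mathcal R(\mathbf A^\top)$ and $\mathbf A\nabla f^*(\hat z)=b$, the optimality conditions give $\hat x=\nabla f^*(\hat z)$.

Let $\mathcal E(z)$ denote either $D(z)$ or $\|\nabla f^*(z)-\hat x\|^2$. Whenever $\hat x=\nabla f^*(\hat z)$,
$$\mathcal E(z)\le2D(z)\le\|z-\hat z\|^2,\qquad|\mathcal E(z)-\mathcal E(z')|\le\|z-z'\|\big(\|z-\hat z\|+\|z'-\hat z\|\big).\tag{6}$$

**Lemma 3.1 (Descent, cf. [1]).** Let the data be exact and $0\le\eta_k\le\bar\eta_\tau$. Put $h_k=\eta_k/\|\mathbf A\|_F^2$ and $g_k=\mathbf Ax_k-b$. Conditionally on the past,
$$\mathbb E_kD_{k+1}\le D_k-\tfrac12h_k\|g_k\|^2.$$
A single-row update with step in $[0,1]$ never increases $D$.

*Proof.* The averaged direction in (1) has mean $\mathbf A^\top g_k/\|\mathbf A\|_F^2$. Its second moment is at most
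$$\Big(\frac1\tau+\frac{1-1/\tau}r\Big)\frac{\|g_k\|^2}{\|\mathbf A\|_F^2}=\frac{\|g_k\|^2}{\bar\eta_\tau\|\mathbf A\|_F^2}.$$
Now use the $1$-smoothness of $D$. For a single row $i$, smoothness gives a decrease of at least $\eta_k(1-\eta_k/2)(g_k)_i^2/\|a_i\|^2$. ∎

**Definition 3.2 (Clocked system).** A *clocked system* consists of finitely many nonzero rows $a_i$, rates $\nu_i>0$, a target $\hat z$ and a start $z_0\in\hat z+\operatorname{span}\{a_i\}$. Put $\hat x=\nabla f^*(\hat z)$. Each row has an independent Poisson clock of rate $\nu_i$. For $\omega\in(0,1]$, the process $z^\omega(t)$ makes the update
$$z\leftarrow z-\omega\frac{\langle a_i,\nabla f^*(z)-\hat x\rangle}{\|a_i\|^2}a_i$$
when clock $i$ rings. By Lemma 3.1 and (6), its error never exceeds $\|z_0-\hat z\|^2$.

## 4 Proofs

**4.1. Proof of Theorem 2.1.**

*(a) implies (b).* Let $\mathbf H=\nabla^2f^*$, $\mathbf M_i=a_ia_i^\top/\|a_i\|^2$ and $\mathbf M=\sum_ip_i\mathbf M_i$. The matrix $\mathbf C_k=\mathbb E(x_k-\hat x)(x_k-\hat x)^\top$ satisfies
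$$\mathbf C_{k+1}=(\mathbf I-\eta_k\mathbf{HM})\mathbf C_k(\mathbf I-\eta_k\mathbf{HM})^\top+\frac{\eta_k^2}\tau\mathbf H\sum_ip_i\Big[(\mathbf M_i-\mathbf M)\mathbf C_k(\mathbf M_i-\mathbf M)+\frac{\sigma_i^2\mathbf M_i}{\|a_i\|^2}\Big]\mathbf H.$$
In the semidefinite order, the right side is nondecreasing in $\mathbf C_k$ and nonincreasing in $\tau$. By induction, $\mathbf C_k$ is nonincreasing in $\tau$. The two errors are $\frac12\operatorname{Tr}(\mathbf H^{-1}\mathbf C_k)$ and $\operatorname{Tr}\mathbf C_k$, so (b) follows. Clearly (b) implies (c).

*(c) implies (a).* Fix $z\in\mathbb R^n$, a unit vector $a$, and numbers $d>0$, $u\in\mathbb R$. Put $\phi(y)=f^*(z+ya)$.

Take $\eta_0=1/2$, $\eta_1=\eta$ and $\hat x=(u/\eta)a$. Let $\mathbf A$ consist of the row $a^\top$ followed by $\epsilon\mathbf I$, and put $b=\mathbf A\hat x$. Only the first row is noisy, with equally likely errors $\pm2d$. Start at $z+y_0a$, where
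$$y_0-\tfrac12\big(\phi'(y_0)-u/\eta\big)=0.$$
Such a $y_0$ exists because $\phi'$ is $1$-Lipschitz.

The possible updates do not depend on $\epsilon$, and $p_1\to1$ as $\epsilon\to0$. Hence (c) also holds for the process that draws only row 1. Its iterates are $z+y_ka$, with
$$y_1=\zeta_\tau,\qquad y_2=\zeta_\tau+u-\eta\phi'(\zeta_\tau)+2\eta\zeta_\tau'.$$
Here $\zeta_\tau,\zeta'_\tau$ are independent averages of $\tau$ independent symmetric variables $\pm d$. Up to a term independent of $\tau$,
$$\mathbb ED_2^\tau=\mathbb E\big[\phi(y_2)+u\phi'(\zeta_\tau)\big].$$
Subtract the case $\tau=2$ from the case $\tau=1$ and let $\eta\to0$. This gives
$$\big[\phi(u+d)+\phi(u-d)-2\phi(u)\big]+u\big[\phi'(d)+\phi'(-d)-2\phi'(0)\big]\ge0.$$
The first bracket is at most $d^2$. Since $u$ is arbitrary, the second bracket vanishes.

Varying $z,a,d$ shows that $f^*$ is a polynomial of degree at most two on every line. Interpolation in each coordinate shows that $f^*$ is a polynomial, and its total degree must then be at most two. Its Hessian is positive definite because $f$ is finite. Thus $f$ is quadratic. ∎

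**4.2. Proof of Theorem 2.2.** Put $\psi=(\varphi^*)'$, which is nondecreasing, $1$-Lipschitz and not affine. Choose points of differentiability $\mu_1\ne0$ and $\mu_2$ with
$$\ell_1:=\psi'(\mu_1)>\ell_2:=\psi'(\mu_2)\ge0.$$
Let $\omega_\tau$ be the step of batch size $\tau$ divided by $\tau$. It equals $\eta/\tau$ or $r/(r+\tau-1)$. In either case the $\omega_\tau$ are distinct and lie in $(0,1]$.

We use two lemmas, proved in the appendix.

**Lemma 4.1 (Density).** If $Z\subset(0,1]$ is countable and $\sum_{y\in Z}y<\infty$, the functions $y\mapsto\psi(s+\alpha y)-\psi(s)$, for $s,\alpha\in\mathbb R$, span a dense subspace of $\ell^2(Z)$.

**Lemma 4.2 (Simulation).** For every clocked system and $\delta'>0$, there exist a linear system of stable rank $r$ and an integer $K$ with the following property. For each $\tau\le M$ and $K\le k\le RK$, iteration (1), with exact data, start $0$ and step $\tau\omega_\tau$, can be coupled to the clocked process so that their errors satisfy
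$$\mathbb E\big|\mathcal E(z_k^\tau)-\mathcal E(z^{\omega_\tau}(\tau k/K))\big|\le\delta'.$$

It therefore suffices to realise the profile in a clocked system for $t\in[1,MR]$. We use two rows. The first moves along an orbit determined by $\omega_\tau$. The second rings rarely and stores, in one coordinate, an error determined by the current point of that orbit.

*Step 1: separating the orbits.* Choose $\ell\in(\ell_2,\ell_1)$ such that the numbers $\rho_\tau=1-\omega_\tau\ell\in(0,1)$ satisfy
$$\rho_\tau\ne\rho_{\tau'}^{\,j}\qquad\text{whenever }j\ge0\text{ and }(\tau',j)\ne(\tau,1).$$
Each forbidden equality is a nontrivial polynomial equation in $\ell$, so only countably many values are excluded.

Apply Lemma 4.1 to $Z=\{\rho_\tau^j:\tau\le M,\ j\ge0\}$. Approximate the function equal to $\sqrt{e_\tau}/\omega_\tau$ at each $\rho_\tau$ and zero elsewhere. We obtain a finite sum
$$q(y)=\sum_iv_i\big(\psi(s_i+\alpha_iy)-\psi(s_i)\big)$$
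such that $\omega_\tau^2\sum_{j\ge0}q(\rho_\tau^j)^2$ is within $\delta/6$ of $e_\tau$ for every $\tau\le M$.

*Step 2: the rows.* Write $\ell=\vartheta\ell_1+(1-\vartheta)\ell_2$. Let $L$ be an integer and let $\mathbf 1$ have $L^3$ entries. Define
$$\hat z=(\mu_1\mathbf 1,\mu_2\mathbf 1,s,\mu_1),\quad a=\Big(\frac{\sqrt\vartheta}L\mathbf 1,\frac{\sqrt{1-\vartheta}}L\mathbf 1,\alpha,0\Big),\quad a'=(0,0,\epsilon v,1).$$
Start at $\hat z+a$ and write the state as $\hat z+ya+ua'$. Until $a'$ rings, $u=0$ and $y$ follows the orbit
$$y_0^\tau=1,\qquad y_{j+1}^\tau=y_j^\tau-\omega_\tau G(y_j^\tau),\qquad G(y)=\frac{\langle a,\psi(\hat z+ya)-\psi(\hat z)\rangle}{\|a\|^2}.$$
As $L\to\infty$, $G(y)/y\to\ell$ uniformly on $0<|y|\le2$. For large $L$, this quotient lies in $[\ell/2,1]$, so $|y_j^\tau|\le\rho^j$ with $\rho=1-\frac\ell2\min_\tau\omega_\tau$.

Also $y_j^\tau\to\rho_\tau^j$ and $|q(y)|\le C|y|$. By dominated convergence, we can fix $L$ such that
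$$e_\tau':=\omega_\tau^2\sum_{j\ge0}q(y_j^\tau)^2$$
is within $2\delta/6$ of $e_\tau$. Constants below may depend on the choices made so far.

*Step 3: the stored error.* Give $a$ rate $\nu$ and $a'$ rate $\nu^{-2}$. Let $N(t)$ count the rings of $a$. Suppose that $a'$ rings exactly once before time $t$, when $y=y_j^\tau$. That ring sets
$$u=-\frac{\omega_\tau\epsilon\,q(y_j^\tau)}{1+\epsilon^2\|v\|^2}.$$
The rows overlap only where $a'$ has entries $\epsilon v_i$. Subsequent rings of $a$ therefore satisfy $|y_+|\le\rho|y|+C\epsilon|u|$ as long as $|y|\le2$. For small $\epsilon$, induction gives $|y(t)|\le\rho^{N(t)}+C\epsilon|u|\le2$.

The last coordinate contributes $(c_0+o(1))u^2$ to $\mathcal E$, where $c_0=\ell_1/2$ for the Bregman distance and $c_0=\ell_1^2$ for the squared norm. By (6), the other coordinates contribute $O(y^2+\epsilon^2u^2)$. Thus
$$\mathcal E=(c_0+o(1))\,\epsilon^2\omega_\tau^2q(y_j^\tau)^2+O(\rho^{2N(t)}),$$
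where $o(1)\to0$ as $\epsilon\to0$, uniformly in $j,\nu,t$.

If $a'$ does not ring, then $\mathcal E=O(\rho^{2N(t)})$. Two or more rings have probability $O(\nu^{-4})$, and always $\mathcal E\le\|a\|^2$. We also have
$$\mathbb E\rho^{2N(t)}=e^{-\nu t(1-\rho^2)},\qquad\nu\int_0^t\mathbb P(N(t')=j)\,dt'=\mathbb P(N(t)>j).$$
The last probability tends to one as $\nu\to\infty$, uniformly for $t\ge1$. Integrating over the time of the single ring of $a'$ now yields
$$\lim_{\epsilon\to0}\ \limsup_{\nu\to\infty}\ \sup_{1\le t\le MR}\left|\frac{\nu^3\,\mathbb E\mathcal E(z^{\omega_\tau}(t))}{c_0\epsilon^2}-e_\tau'\right|=0.$$
Fix $\epsilon$ and then $\nu$ so that the supremum is at most $\delta/6$, for all $\tau\le M$ and both error measures.

*Step 4: concentration.* Take $J$ independent copies on disjoint coordinates and put $\Lambda=Jc_0\epsilon^2\nu^{-3}$. Their errors are independent, bounded and additive. Hence $\mathcal E/\Lambda$ has standard deviation $O(J^{-1/2})$, uniformly in $t$. For large $J$ we get $\mathbb E|\mathcal E/\Lambda-e_\tau|\le4\delta/6$. Lemma 4.2, with $\delta'\le\Lambda\delta/6$ for both scales, proves the theorem with $5\delta/6$ in place of $\delta$. ∎

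**4.3. Proof of Theorem 2.3.** The stated $\hat x$ equals $S_1(\frac{15}{11}a_1)$ and satisfies $\mathbf A\hat x=b$, so it is the solution.

*Part 1.* Rows 2 and 3 have zero residual at each of the dual points $0$, $a_1$ and $\frac{15}{11}a_1$. A unit step on row 1 maps the first point to the second, and the second to the third. The number $X$ of draws of row 1 in $k$ iterations is binomial with $p_1\ge10/\kappa^2$. By Lemma 3.1,
$$\mathbb ED_k^1\le D_0\,\mathbb P(X\le1)\le2D_0\,\mathbb E2^{-X}\le2D_0e^{-5k/\kappa^2}.$$

*Part 2.* An averaged step is shorter and lands where row 2 has a nonzero residual. Row 2 then displaces the coefficient of row 3, and part of this displacement can decay only at rate $O(\epsilon^2)$. We prove this in four steps.

*Step 1: coordinates.* Write $z=ya_1+wa_2+sa_3$, so that
$$z=\big(y-w+\epsilon s,\ y-w-\epsilon s,\ 2y+3w,\ 4y-w,\ \kappa(w-s)\big).$$
With $x^{(j)}$ denoting the coordinates of $x=S_1(z)$, set
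$$H=x^{(1)}+x^{(2)}+2x^{(3)}+4x^{(4)},\qquad Q=x^{(1)}+x^{(2)}-3x^{(3)}+x^{(4)},$$
$$P=\epsilon(x^{(1)}-x^{(2)}),\qquad d=S_{1/\kappa}(w-s).$$
If row $i$ occurs $n_i$ times in the batch, put $\theta_i=\eta_kn_i/\tau$. For $\tau=\infty$, put $\theta_i=\eta_kp_i$. The update is
$$y_+=y+\theta_1\frac{22-H}{22},\qquad w_+=w+\theta_2\frac{Q-\kappa^2d}{\kappa^2+12},\qquad s_+=s+\theta_3\frac{\kappa^2d-P}{\kappa^2+2\epsilon^2}.\tag{7}$$
Since $\|\mathbf A\|_2^2\ge2\kappa^2$ and $\|\mathbf A\|_F^2\le2\kappa^2+36$,
$$0\le\theta_i\le r\le1+18/\kappa^2,\qquad\mathbb E_k\theta_i=h_k\|a_i\|^2,\qquad h_k\le1/(2\kappa^2).$$

Consider the box $0\le y\le2$, $0\le w,s\le\frac12$. There, shrinkage acts as $(\,\cdot-1)_+$ on the first four coordinates, and
$$\max(0,22y-8)\le H\le22y+1,\qquad0\le P\le2\epsilon^2s,\qquad q(y)-12w\le Q\le\tfrac32,\tag{8}$$
where $q(y)=\max\{0,\min(4y-1,2-2y)\}$. For the last bounds, note that $Q$ is nonincreasing and $12$-Lipschitz in $w$, and lies in $[q(y),q(y)+\epsilon s]$ at $w=0$.

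Moreover, $Q\le0$ when $w\ge\frac13$. Indeed, then $x^{(3)}\ge2y$, while $x^{(1)},x^{(2)}\le y$ and $x^{(4)}\le4y$.

*Step 2: the box is invariant.* By (8), $y_+$ lies between $(1-\theta_1)y+\frac{21}{22}\theta_1$ and $(1-\theta_1)y+\frac{15}{11}\theta_1$. Hence $y_+\in[0,2]$.

If $d\ne0$, the $d$-terms in (7) move $w$ and $s$ towards each other, each by at most $|w-s|-1/\kappa+9/\kappa^2$. The other terms have size at most $7/\kappa^2$. With $s_*=1/(2\kappa)$ and $\varrho=1-3\epsilon^2/\kappa^2$, we obtain:

- If $d>0$, then $w_+\ge s$ and $s_+\le w$.
- If $d<0$, then $w_+\le s$ and $s_+\ge w+s_*$.
- If $d\ge0$, then $w_+\le\max(w,\frac13+2/\kappa^2)$ and $s_+\ge\varrho s$.
- If $d\le0$, then $w_+\ge(1-13/\kappa^2)w$ and $s_+\le s$.

Thus every path remains in the box, and
$$s_+\le\max(s,w),\qquad\min(s_+,s_*)\ge\varrho\min(s,s_*).\tag{9}$$

*Step 3: the displacement occurs with high probability.* Let $T$ be the first time that $s_k\ge s_*$, let $U$ be the first time that $y_k>0.9$, and put $V=\min(T,U)$.

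Before $T$ we have $d\ge0$. Then $w$ can increase only if $\kappa^2d<3/2$, and it increases by at most $2/\kappa^2$. With (9), this gives $w_k,s_k\le2/\kappa$ for all $k\le T$. For $k<V$, (7) and (8) imply
$$\mathbb E_k\Delta y=h_k(22-H)\ge h_k,\qquad\mathbb E_k\Delta(w+s)=h_k(Q-P)\ge h_k\big(q(y_k)-25/\kappa\big).$$
Sum up to $\min(V,l)$, take expectations and let $l\to\infty$. We get
$$\mathbb E\sum_{k<V}h_k\le2,\qquad\mathbb E\sum_{k<V}h_kq(y_k)\le\frac{54}\kappa.\tag{10}$$

Before $U$ we have $0\le\Delta y\le\theta_1$. If $U<\infty$ and $U\le T$, one of the following two events must therefore occur.

*(i) Some iteration $k<V$ has $\theta_1>0.51$.* This is impossible for $\tau=\infty$. For finite $\tau\ge2$ it requires $n_1\ge2$, in which case $\theta_1^2\le2\eta_k^2n_1(n_1-1)/\tau^2$. Its conditional probability at iteration $k$ is thus at most $8(22h_k)^2$. By (10), the total probability is at most $3872/\kappa^2$.

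*(ii) The sum of $\theta_1$ over iterations $k<V$ with $y_k\in[0.3,0.9]$ is at least $0.09$.* On this interval $q\ge1/5$. By (10) and Markov's inequality, the probability is at most $22\cdot5\cdot54/(0.09\kappa)=66000/\kappa$.

Hence, with probability at least $1-10^5/\kappa$, we have $y_k\le0.9$ for all $k<T$.

*Step 4: the error.* Work on this event. For $k<T$, (8) gives $22-H\ge1.2$, so $\|x_k-\hat x\|^2\ge1.44/22$.

For $k\ge T$, (9) gives $s_k\ge\varrho^ks_*$. If $x_k^{(2)}=0$, then $\|x_k-\hat x\|\ge4/11$. Otherwise $x_k^{(1)}-x_k^{(2)}=2\epsilon s_k$. The first two coordinates of $\hat x$ agree, so $\|x_k-\hat x\|^2\ge2\epsilon^2s_k^2$. Each case implies the stated bound. ∎

**4.4. Proof of Theorem 2.4.** Put $\Phi(y)=D(z_0+\mathbf A^\top y)$ for $y\in\mathbb R^m$. This function is convex, and its gradient is the residual.

Let $h=\eta/\|\mathbf A\|_F^2$ and $h'=\eta'/\|\mathbf A\|_F^2$. The second run has the form $z_l'=z_0+\mathbf A^\top y_l'$, with
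$$y_0'=0,\qquad y_{l+1}'=y_l'-h'G_l,\qquad(G_l)_i=\frac{n_i}{\tau'p_i}(g_l')_i.$$
Here $\mathbb E_lG_l=g_l'$ and $\mathbb E_l\|G_l\|^2\le B\|g_l'\|^2$. For any fixed $u$, convexity gives
$$\mathbb E\|y_{l+1}'-u\|^2\le\mathbb E\|y_l'-u\|^2-2h'\big(\mathbb ED_l^{\tau'}-\Phi(u)\big)+Bh'^2\,\mathbb E\|g_l'\|^2.$$
By Lemma 3.1, $\mathbb ED_l^{\tau'}$ is nonincreasing and $h'\sum_l\mathbb E\|g_l'\|^2\le2D_0$. Summing over $l<k$ yields
$$\mathbb ED_k^{\tau'}\le\Phi(u)+\frac{\|u\|^2}{2h'k}+\frac{BD_0}k.\tag{11}$$

Choose $u=\mathbb Ey_j$, the mean dual iterate of the first run. Jensen's inequality gives $\Phi(u)\le\mathbb ED_j^\tau$. By Cauchy–Schwarz and Lemma 3.1, for $i\le j$,
$$\|\mathbb Ey_j-\mathbb Ey_i\|^2\le(j-i)h^2\sum_{l=i}^{j-1}\mathbb E\|g_l\|^2\le2(j-i)h\,\mathbb ED_i^\tau.$$
Taking $i=0$ proves (4). Under the linear-convergence hypothesis, summing over blocks of length $N$ gives $\|\mathbb Ey_{lN}\|\le2\sqrt{2NhD_0}$. Insert $u=\mathbb Ey_{lN}$ in (11) and let $l\to\infty$ to obtain (5).

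For sharpness, use (3) with $\kappa=10^6$. By Theorem 2.3, the hypothesis holds for $\tau=1$ with $N=\kappa^2$, $D_0=203/11$ and $B\le\kappa^2$, for every $\epsilon$. Given $k$, choose $\epsilon=k^{-1/2}$. Part 2 and (6) give $\mathbb ED_k^{\tau'}\ge1/(5\kappa^2k)$ for every $\tau'\ge2$. ∎

**4.5. Proof of Corollary 2.5.** Both constructions have $r>1$ and $D_0>0$. Thus $\gamma\bar\eta_\tau<2$, and $\beta_0\to\infty$ as $\sigma\to0$. Since $\beta_k\ge\beta_0(1-\gamma\bar\eta_\tau/2)^k$, we have $\eta_k\to\bar\eta_\tau$ for each fixed $k$.

Use the same row draws in the noisy and exact runs. The update is Lipschitz, so induction gives convergence of the iterates in $L^2$. By (6), the errors converge in $L^1$. Theorem 2.2 involves finitely many pairs $(\tau,k)$ and was proved with slack $\delta/6$, so it persists. ∎

## 5 Conclusion

Averaging improves the error bound for Bregman–Kaczmarz, but with common steps it reduces the actual error on every system only for quadratic objectives. For all other objectives $\sum_j\varphi(x_j)$, the batch sizes can rank in any order. A run that converges linearly guarantees an $O(1/k)$ bound for other batch sizes, and the sparse objective attains this order. Our results leave open how often reversals occur on random systems, and the effect of steps above $\bar\eta_\tau$ in Theorem 2.3.

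## Appendix

### A Density: proof of Lemma 4.1

The functions belong to $\ell^2(Z)$ because $\psi$ is Lipschitz. Suppose that $\chi\in\ell^2(Z)$ is orthogonal to all of them. Then $\sum_y|\chi_y|y<\infty$, and
$$\sum_y\chi_y\big(\psi(s+\alpha y)-\psi(s)\big)=0\qquad\text{for all }s,\alpha.$$
Convolve in $s$ with a smooth, compactly supported mollifier, narrow enough that the resulting $\tilde\psi$ is not affine. All positive-order derivatives of $\tilde\psi$ are bounded. Differentiating $j\ge1$ times at $\alpha=0$ gives
$$\tilde\psi^{(j)}(s)\sum_y\chi_yy^j=0.$$
A non-affine Lipschitz function is not a polynomial, so no $\tilde\psi^{(j)}$ vanishes identically. Thus all moments of the finite signed measure $\sum_y\chi_yy\,\delta_y$ on $[0,1]$ vanish. By the Weierstrass theorem this measure is zero, and hence $\chi=0$. ∎

### B Simulation: proof of Lemma 4.2

**Step 1: moving the start to zero.** Append $L$ coordinates with target $\mu_1$, padding the old rows with zeros. Add the row $a_*=(z_0,\mu_1\mathbf 1_L)$ with rate $L$. The new target is
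$$(\hat z,\mu_1\mathbf 1_L)=a_*-(z_0-\hat z,0).$$
It lies in the row span, so zero is an allowed start.

Write the new state as $(\zeta,\mu_1\mathbf 1_L)+ua_*$, initially with $\zeta=z_0$ and $u=-1$. Couple it to the original process $z(t)$ through the old clocks. Constants below do not depend on $L$.

An old ring changes only $\zeta$, and
$$\|\zeta_+-z_+\|\le2\|\zeta-z\|+C|u|,\qquad\|\zeta_+-\hat z\|\le2\|\zeta-\hat z\|+C|u|.$$
A ring of $a_*$ changes only $u$. Since $\psi$ is nondecreasing and $\psi'(\mu_1)>0$, its difference quotients at $\mu_1$ are bounded below by a positive constant on bounded sets. For large $L$ and $|u|\le2$, it follows that
$$|u_+|\le(1-c)|u|+C(1+\|\zeta-\hat z\|)/L$$
for some $c\in(0,1)$.

Let $N$ count the old rings in $[0,MR]$, and let $N_*(t)$ count the rings of $a_*$. On the event $\Omega=\{2^N\le L^{1/4}\}$, induction gives, for large $L$,
$$\|\zeta-\hat z\|\le C2^N,\qquad|u(t)|\le(1-c)^{N_*(t)}+C2^N/L\le2.$$
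We bound three contributions, uniformly for $t\in[1,MR]$.

- On $\Omega$, the new coordinates contribute at most $CL(1-c)^{2N_*(1)}+CL^{-1/2}$ to the error. Its expectation tends to zero.
- Let $u_{\max}$ be the largest value of $|u|$ at the old rings in $[0,MR]$ and on $[1,MR]$. On $\Omega$, (6) shows that the error in the old coordinates differs from the original error by at most $C4^Nu_{\max}$. The first old ring occurs at a positive time independent of $L$, so $u_{\max}\mathbf 1_\Omega\to0$ in probability. Dominated convergence applies because $\mathbb E4^N<\infty$.
- We have $\mathbb P(\Omega^c)\le L^{-2}\,\mathbb E2^{8N}$, and both errors are always $O(L)$.

The two errors therefore become uniformly close in $L^1$. We may assume from now on that $z_0=0$ and that $\hat z$ lies in the row span.

**Step 2: replacing clocks by batches.** Rescale the rows so that $\|a_i\|^2=\nu_i$, which leaves their updates unchanged. Call these rows *active*, and put $\bar\nu=\sum_i\nu_i$.

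For a large integer $K$, append $1+\lceil r\rceil$ coordinates with dual target zero, and one row along each new coordinate. Give one new row squared norm $K/r$, and each of the others squared norm $(K-K/r-\bar\nu)/\lceil r\rceil$. Then $\|\mathbf A\|_F^2=K$ and $\|\mathbf A\|_2^2=K/r$, so the stable rank is $r$.

Put $b=\mathbf A\psi(\hat z)$. The solution is $\psi(\hat z)$, and the new rows always have zero residual.

In $k$ iterations, the number $N$ of active draws is binomial with parameters $\tau k$ and $\bar\nu/K$. Uniformly for $k\le RK$ and $\tau\le M$, its total variation distance from the Poisson law of mean $\bar\nu\tau k/K$ is $O(1/K)$. In both models the active labels are independent, with probabilities $\nu_i/\bar\nu$.

The probability that some batch contains two active draws is also $O(1/K)$. A batch with one active draw performs exactly the clocked update with relaxation $\omega_\tau$. We can therefore couple the two states to agree except with probability $O(1/K)$.

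A batch with $j$ active draws multiplies $\|z-\hat z\|$ by at most $1+j\le2^j$. Hence $\mathcal E(z_k^\tau)\le C4^N$, whose second moment is bounded uniformly in $K$. The clocked error is bounded. By Cauchy–Schwarz, the expected absolute difference of the errors is $O(K^{-1/2})$, which proves the lemma. ∎
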